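# Optimal relaxation time and sensitivity to disorder at the algorithmic threshold of a quadratic model of confluent tissues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean field model of confluent tissues whose dynamics was analyzed by Kamali and Urbani. It consists of $M\simeq\alpha N$ random quadratic constraints with target $p_0$ on a sphere, with $0<\alpha<1$. We determine the cost of approaching its algorithmic threshold $p_*$, taking $N\to\infty$ first and requiring a final energy $o((p_*-p_0)^2)$. Among all algorithms that are Lipschitz in the couplings, the smallest susceptibility to a perturbation of the couplings is $\exp[(B+o(1))/\sqrt{p_*-p_0}]$. Among first order methods that combine gradients linearly, the smallest number of steps is $(A+o(1))/(p_*-p_0)$, provided the required energy is not exponentially small in $1/(p_*-p_0)$. The constants $A$ and $B$ are explicit, and each law follows from a lower bound and a matching construction. As a consequence, either gradient descent fails strictly before the rigidity transition, or its susceptibility diverges there faster than any power.

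## 1 Introduction

In a confluent tissue the cells fill space without gaps. Vertex and Voronoi models ask each cell to match a target shape, and changing the target drives the tissue from a liquid to a solid [2]. Regression with the square loss has the same structure, with the solid playing the role of the underparametrized phase. Both problems are large systems of non-linear equations. Urbani [3] proposed a mean field version in which $\alpha N$ random quadratic functions of $N$ variables must all take the value $p_0$.

Kamali and Urbani [1] derived the dynamical mean field theory (DMFT) of this model and integrated it for gradient descent. At $\alpha=1/4$ they found that zero energy is reached far beyond the replica symmetry breaking point $p_0=1$. They fitted the relaxation time by $(p_J^{GD}-p_0)^{-\nu}$, with $\nu=1.8$ and $p_J^{GD}\simeq1.86$. This is close to the estimate $p_J\simeq1.87$ of the rigidity transition [3, 4]. They left open the exact exponent, and whether the two points coincide.

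Much is known about the location of the algorithmic transition. Building on spin glass methods [7, 8, 9], Montanari and Subag constructed an algorithm that works up to a threshold $p_*$ [5]. They also proved that no algorithm that is Lipschitz in the couplings goes further [6]. At $\alpha=1/4$ one has $p_*\simeq1.867$. In [5] they observed that outputs become sensitive to perturbations before the threshold is reached. These results locate $p_*$, but they do not determine the cost of approaching it.

We compute two measures of this cost, for quadratic constraints and $0<\alpha<1$. Throughout, $N\to\infty$ is taken first and the energy must fall below $e_{th}=o((p_*-p_0)^2)$.

(i) The smallest susceptibility to the disorder among Lipschitz algorithms has an essential singularity (Theorem 1):
$$\log\chi_{\min}\sim\frac{B}{\sqrt{p_*-p_0}} .$$
The lower bound makes no assumption on running time.

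(ii) If also $\log(1/e_{th})=o(1/(p_*-p_0))$, the smallest number of steps among the first order methods of Sec. 2.2 has exponent one (Theorem 2):
$$\tau_{\min}\sim\frac{A}{p_*-p_0}.$$

To our knowledge neither law was known, even up to constants.

The mechanism behind (i) is the following. Expand the output in Hermite polynomials of the couplings. Degrees add under multiplication, whereas an optimal algorithm needs them to combine by taking the maximum. The sum of two independent degrees is typically close to their maximum only when the degrees are spread over many scales.

Several ingredients come from earlier work. The Hermite expansion of the correlation between two runs is used in [6, 9], together with a branching overlap gap argument. We replace that argument by Gaussian integration by parts and the norm identity for the Skorokhod integral [10]. Our limit space is a form of the tree bases used for iterative algorithms [11, 12] and of the Fock representation of random matrices [13]. Our constructions use orthogonal increments, as in [5, 7, 8].

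Sec. 2 defines the model, the algorithms and the constants. Sec. 3 develops the mean field description, and Sec. 4 builds zero energy configurations. Sec. 5 states and proves the two laws and applies them to gradient descent. Sec. 6 lists open questions.

## 2 The model and the algorithms

### 2.1 The model

Let $M/N\to\alpha\in(0,1)$, and let $Z_{\mu ij}$, with $\mu\le M$ and $i,j\le N$, be independent standard Gaussians. We normalize configurations by $|x|=1$. The gaps
$$h_\mu(x)=2^{-1/2}\sum_{ij}Z_{\mu ij}x_ix_j$$
have covariance $\delta_{\mu\nu}G(x\cdot y)$ with $G(z)=z^2/2$. This is the model of [1], with the diagonal couplings kept so that the covariance is exact.

Write $x\odot y=(x\otimes y+y\otimes x)/2$ and define two bilinear maps by
$$f(x,y)_\mu=\frac1{\sqrt{2N}}\sum_{ij}Z_{\mu ij}(x\odot y)_{ij},\qquad g(u,x)\cdot y=u\cdot f(x,y).$$
Let $\mathbf 1=M^{-1/2}(1,\dots,1)$. The energy per degree of freedom is
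$$e(x)=\frac1{2N}\sum_\mu(h_\mu-p_0)^2=\frac12|f(x,x)-r_N\mathbf 1|^2,\qquad r_N=p_0\sqrt{M/N}\to r=\sqrt\alpha\,p_0 .$$
Its gradient is $2g(f(x,x)-r_N\mathbf 1,x)$.

We put $\kappa=\sqrt{\alpha/2}$. The letter $C$ denotes constants that depend only on $\alpha$ and on auxiliary choices held fixed. By a standard net argument, the norm of $Z/\sqrt N$ as a trilinear form has bounded moments. This norm is at most $C$ on a closed convex set $\mathcal G$ whose complement has exponentially small probability.

### 2.2 The algorithms

All outputs must satisfy $|x|\to1$ in probability. An algorithm *reaches* $e_{th}>0$ if $\mathbb P(e(x)\le e_{th})\to1$ as $N\to\infty$.

A *Lipschitz algorithm* is a sequence of maps $x(Z,\omega)$ into the unit ball that are $L/\sqrt N$-Lipschitz in $Z$. Here $\omega$ is auxiliary randomness, and $L$ is independent of $N$ and $\omega$. This is the scaling of [6].

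Let $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$, with $Z'$ an independent copy of $Z$. The *susceptibility* of the algorithm is the least $\chi$ such that
$$\limsup_{N\to\infty}\mathbb E|x(Z,\omega)-x(Z_\rho,\omega)|^2\le2\chi(1-\rho)\quad\text{for all }\rho\in[0,1].$$
Eq. (7) below gives $\chi\le L^2$. We let $\chi_{\min}(p_0,e_{th})$ be the infimum of $\chi$ over Lipschitz algorithms that reach $e_{th}$.

A *first order method* keeps a list of vectors in $\mathbb R^N$ and a list in $\mathbb R^M$. The first starts with a fixed number of independent seeds $\xi_i\sim\mathcal N(0,I/N)$, and the second starts with $\mathbf 1$. One step consists of two operations:

1. Choose $x$ in the span of the first list, and add $f(x,x)$ to the second.
2. Choose $u$ in the span of the second list, and add $g(u,x)$ to the first.

The output lies in the span of the first list. Coefficients may depend on the data, but must be bounded in probability as $N\to\infty$. We let $\tau_{\min}(p_0,e_{th})$ be the least $N$-independent number of steps with which such a method reaches $e_{th}$.

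Projected gradient descent, with a small time step and a fixed number of steps, is a first order method. It is also a Lipschitz algorithm once $Z$ is replaced by its projection on $\mathcal G$.

### 2.3 The threshold and the constants

Put $\Pi(y)=2-3\alpha y^2+\alpha y^3$, which is positive on $[0,1]$. For $y\in[0,1]$ define
$$q=y\exp\Big(-\int_y^1\frac{3\alpha s(1-s)}{\Pi(s)}ds\Big),\qquad\lambda=\exp\int_0^y\frac{3\alpha s}{\Pi(s)}ds,\qquad c_*=\frac{y\lambda}q .$$
The logarithmic derivatives of $q,\lambda,c_*$ with respect to $y$ are, respectively,
$$\frac{2(1-\alpha y^3)}{y\Pi},\qquad\frac{3\alpha y}\Pi,\qquad\frac{3\alpha y^2}\Pi.\tag{1}$$
We regard $y,\lambda,c_*$ as smooth increasing functions of $q\in[0,1]$, and primes denote $d/dq$. In particular,
$$\frac{\lambda'}\lambda=\frac{3\alpha y^2}{2q(1-\alpha y^3)}\ge\frac qC,\qquad\frac{dc_*}{d\lambda}=\frac{yc_*}\lambda.\tag{2}$$
With $W=(1-\alpha y^3)\lambda'^2/\lambda$, set
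$$r_*=\sqrt\alpha\,p_*=\exp\Big(-\int_0^1\frac{3\alpha s(1-s)}{\Pi(s)}ds\Big),\tag{3}$$
$$A=\frac1{2\sqrt\alpha}\Big(\int_0^1\sqrt{\lambda'}\,dq\Big)^2,\qquad B^2=\frac{\pi^2}{12\sqrt\alpha}\Big(\int_0^1W^{1/3}dq\Big)^3,\quad B>0.\tag{4}$$

Eq. (3) is also obtained by integrating the differential equation of [5] for the covariance $p_0^2+z^2/2$. Our proofs do not use this identification. At $\alpha=1/4$, numerical quadrature gives $p_*\simeq1.867$, $A\simeq0.21$ and $B\simeq0.26$.

For bounded functions $c,\beta$ on $[0,1]$ let
$$v_c(q)=1+\alpha\int_0^qs\,c(s)^2ds,\qquad D_c=(qv_c)'=v_c+\alpha q^2c^2,\qquad\bar\beta(q)=\int_0^1\beta(q\vee s)\,ds,$$
where $\vee$ is the maximum. Integrals without limits are over $[0,1]$. For bounded $\phi$, Fubini's theorem gives
$$\int\beta\Big[1+\alpha\int_0^qs\phi(s)\,ds+\alpha q^2\phi\Big]dq=\int\beta+\alpha\int q\phi\bar\beta.\tag{5}$$

**Lemma 1.** *We have $D_{c_*}=\lambda^2$, $\overline{1/\lambda}=1/c_*$ and $\int1/\lambda=r_*$. For every bounded $c$,*
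$$\int\sqrt{D_c}-\alpha\int qc\ge r_*,\tag{6}$$
*with equality at $c=c_*$.*

*Proof.* By (1), the function $\lambda^2(1-\alpha y^2)$ has derivative $\alpha qc_*^2$. It equals $1$ at $q=0$, so it is $v_{c_*}$, and hence $D_{c_*}=\lambda^2$.

Also $(1/c_*)'=q(1/\lambda)'$ and $c_*(1)=\lambda(1)$, which gives the second identity. The third is its value at $q=0$.

Finally, the Cauchy–Schwarz inequality gives
$$\lambda\sqrt{D_c}\ge1+\alpha\int_0^qs\,cc_*\,ds+\alpha q^2cc_*,$$
with equality at $c=c_*$. Divide by $\lambda$, integrate, and use (5). ∎

## 3 Mean field theory for general algorithms

### 3.1 Creation operators

For a function $\Phi(Z)$ with values in a Euclidean space, let $\|\Phi\|^2=\mathbb E|\Phi|^2$. Let $\Phi^{(k)}$ be its Hermite component of degree $k$. We use the standard identities [10]
$$\mathbb E\,\Phi(Z)\cdot\Phi(Z_\rho)=\sum_k\rho^k\|\Phi^{(k)}\|^2,\qquad\|\nabla\Phi\|^2=\sum_kk\|\Phi^{(k)}\|^2.\tag{7}$$
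We also use the Gaussian Poincaré inequality and hypercontractivity. The latter makes all $L^p$ norms, $2\le p<\infty$, of a vector valued polynomial of bounded degree comparable, uniformly in the dimensions. For a Lipschitz algorithm, $\nabla x$ has rank at most $N$, so $\|\nabla x\|^2\le L^2$.

Let $\partial_{\mu ij}=\partial/\partial Z_{\mu ij}$, whose adjoint is $\partial^*_{\mu ij}=Z_{\mu ij}-\partial_{\mu ij}$. Let $\bar\partial_{\mu ij}=\partial_{\mu ij}+\partial_{\mu ji}$. Define
$$(\mathsf S_N\Phi)_\mu=\frac1{\sqrt M}\sum_{ij}\partial^*_{\mu ij}\Phi_{ij},\qquad(\mathsf T_N\Phi)_i=\frac1{\sqrt{2N}}\sum_{\mu j}\bar\partial^*_{\mu ij}\Phi_{\mu j}.$$
The first operator acts on random symmetric $N\times N$ matrices, and the second on random $M\times N$ matrices. Both raise the Hermite degree by one.

**Lemma 2.** *On functions of Hermite degree $k$, the operators $\mathsf S_N^*\mathsf S_N-1$ and $\mathsf T_N^*\mathsf T_N-1$ have norms at most $k/M$ and $(2k+1)/N$ respectively.*

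*Proof.* Commuting $\partial$ past $\partial^*$ gives
$$\|\mathsf S_N\Phi\|^2=\|\Phi\|^2+\frac1M\sum\mathbb E\,\partial_{\mu lm}\Phi_{ij}\,\partial_{\mu ij}\Phi_{lm},$$
$$\|\mathsf T_N\Phi\|^2=\frac{N+1}N\|\Phi\|^2+\frac1{2N}\sum\mathbb E\,\bar\partial_{\nu il}\Phi_{\mu j}\,\bar\partial_{\mu ij}\Phi_{\nu l}.$$
By Cauchy–Schwarz and (7), the two sums are at most $k\|\Phi\|^2$ and $4k\|\Phi\|^2$ in absolute value. ∎

Put $\kappa_N=\sqrt{M/2N}$. Writing $Z=\partial^*+\partial$ and using the Leibniz rule, we obtain for polynomial vectors $x,y,u$ the exact identities
$$\begin{aligned}f(x,y)&=\kappa_N\mathsf S_N(x\odot y)+\tfrac12(\mathsf T_N^*x)y+\tfrac12(\mathsf T_N^*y)x,\\ g(u,x)&=\tfrac12\mathsf T_N(u\otimes x)+\kappa_N(\mathsf S_N^*u)x+\tfrac12(\mathsf T_N^*x)^{\!\top}u.\end{aligned}\tag{8}$$
In the language of DMFT, the first term of each line is the effective noise and the others are memory terms.

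### 3.2 A bound for Lipschitz algorithms

Consider a Lipschitz algorithm with no auxiliary randomness. Its mean Hermite degree is at most $L^2$. Along a subsequence, therefore,
$$\|x^{(k)}\|^2\to\mathbb P(K=k+1)$$
for a finite random integer $K\ge1$. Let $K_1,K_2,K_3$ be independent copies of $K$.

**Proposition 3.** *Suppose $\limsup\mathbb Ee(x)\le e_0$. Let $c$ and $\Lambda\ge1$ be bounded functions on the positive integers, with $\Lambda$ nondecreasing. Then $r\le\Psi+\sqrt{2e_0(1+\sup c^2)}$, where*
$$\Psi=\frac12\mathbb E\Big[\Lambda(K)+\frac1{\Lambda(K)}\Big]+\frac\alpha4\mathbb E\frac{c(K_1+K_2)^2}{\Lambda(K_1+K_2+K_3)}-\frac\alpha2\mathbb E\,c(K_1+K_2).$$

*Proof.* By dominated convergence we may assume that $c$ has finite support. We test the constraints against the polynomial
$$u=\mathbf 1-\kappa\sum_kc(k+2)\,\mathsf S_N(x\otimes x)^{(k)} .$$
Since $\mathbb Eu=\mathbf 1$,
$$\mathbb E\,u\cdot f(x,x)\ge r_N-\|u\|\sqrt{2\mathbb Ee(x)}.$$
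On the other hand, Gaussian integration by parts gives
$$\mathbb E\,u\cdot f(x,x)=\kappa_N\mathbb E\,(\mathsf S_N^*u)\cdot(x\otimes x)+\mathbb E\,(\mathsf T_N^*x)\cdot(u\otimes x).\tag{9}$$

The overlap $x(Z)\cdot x(Z_\rho)$ has variance at most $4L^2/N$. Hence, for any $\Phi$ bounded in $L^4$, the generating function (7) of $\Phi\otimes x$ is the product of those of $\Phi$ and $x$, up to $o(1)$. Convergence of generating functions on $[0,1]$ implies $\ell^1$ convergence of their coefficients.

Taking $\Phi=x$ shows that the Hermite weights of $x\otimes x$ converge to the law of $K_1+K_2-2$. By Lemma 2, the first term of (9) then tends to $-\kappa^2\mathbb Ec(K_1+K_2)$, and $\|u\|^2\to1+\kappa^2\mathbb Ec(K_1+K_2)^2$.

Hypercontractivity allows us to take $\Phi=u$. This gives, in $\ell^1$,
$$\|(u\otimes x)^{(k-1)}\|^2\to\mathbb P(K=k)+\kappa^2\mathbb E\big[c(K_1+K_2)^2;\ K_1+K_2+K_3=k+1\big].$$
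By Lemma 2, the second term of (9) is at most
$$\frac12\sum_{k\ge1}\Big[\Lambda(k+1)\Big(1+\frac{2k}N\Big)\|x^{(k)}\|^2+\frac{\|(u\otimes x)^{(k-1)}\|^2}{\Lambda(k+1)}\Big].$$
The terms containing $2k/N$ sum to $O(L^2/N)$. Let $N\to\infty$ and use $\Lambda(K+1)\ge\Lambda(K)$. ∎

### 3.3 The limit of first order methods

We define graded Hilbert spaces $X$ and $U$ recursively. In degree zero, $X$ has an infinite orthonormal basis of seeds, and $U$ is spanned by a unit vector $\mathbf 1$. The part of $X$ of degree $k+1$ is a copy of the part of $U\otimes X$ of degree $k$. The part of $U$ of degree $k+1$ is a copy of the part of the symmetric square $X\odot X$ of degree $k$. These identifications are isometries
$$\mathsf T:U\otimes X\to X,\qquad\mathsf S:X\odot X\to U.$$
Define bounded bilinear maps $f,g$ on these spaces by (8), with the subscripts $N$ removed. Set $e(x)=\frac12|f(x,x)-r\mathbf 1|^2$.

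An element is *finite* if it is built from $\mathbf 1$ and the basis seeds by finitely many linear combinations and applications of $\mathsf S(\cdot\odot\cdot)$ and $\mathsf T(\cdot\otimes\cdot)$. Replacing the seeds by the $\xi_i$, and $\mathsf S,\mathsf T$ by $\mathsf S_N,\mathsf T_N$, turns a finite element $z$ into a random polynomial vector $\iota z$.

A random vector is *iterative* if it is built from $\mathbf 1$ and the $\xi_i$ by a fixed finite sequence of linear combinations and applications of $f$ and $g$. We write $\approx$ when a difference tends to zero in $L^2$.

**Proposition 4.** *For finite elements the following hold.*

(a) *$\iota z\approx$ an iterative vector.*

(b) *$\iota z(Z)\cdot\iota z'(Z_\rho)\approx\sum_k\rho^kz^{(k)}\cdot z'^{(k)}$ for $\rho\in[0,1]$, where $z^{(k)}$ is the part of degree $k$.*

(c) *$f(\iota x,\iota y)\approx\iota f(x,y)$ and $g(\iota u,\iota x)\approx\iota g(u,x)$.*

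*Proof.* Project $Z$ on $\mathcal G$, and each seed on the ball of radius $2$. An iterative vector changes by $o(1)$ in every $L^p$. It becomes bounded and $O(N^{-1/2})$-Lipschitz in the underlying standard Gaussians. Hence inner products of iterative vectors, also at $Z$ and $Z_\rho$, have vanishing variance.

We argue by induction on the degree. Claims (a) and (b) are clear in degree zero. Assume them up to degree $d$. The operators $\mathsf T_N^*$ and $\mathsf S_N^*$ annihilate the seeds and $\mathbf 1$. So Lemma 2 gives, up to degree $d$,
$$\mathsf T_N^*\iota x\approx(\iota\otimes\iota)\mathsf T^*x,\qquad\mathsf S_N^*\iota u\approx(\iota\otimes\iota)\mathsf S^*u.$$
Eq. (8), hypercontractivity and (b) at $\rho=1$ now give (c) for arguments of degree at most $d$.

The memory terms in (8) have degree at most $d$. Solving for the noise terms therefore gives (a) in degree $d+1$.

For (b) in degree $d+1$, only the mean remains to be computed. Lemma 2 and (7) give
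$$\mathbb E\,(\mathsf T_N\Phi)(Z)\cdot(\mathsf T_N\Phi')(Z_\rho)=\rho\,\mathbb E\,\Phi(Z)\cdot\Phi'(Z_\rho)+o(1),$$
and likewise for $\mathsf S_N$. The right side is known by induction. The ranges of both operators are orthogonal to functions that do not depend on $Z$, which covers the remaining cases. ∎

We use this proposition in two ways.

**Realization.** Every finite unit vector $x\in X$ yields a Lipschitz algorithm with limiting energy $e(x)$ and susceptibility at most $\sum_kk|x^{(k)}|^2$. To obtain it, take the iterative vector of (a), modify it as in the proof, and project it on the unit ball.

**Height.** Let $X_0$ be the closed span of the seeds, and put
$$U_j=\mathbb R\mathbf 1\oplus\mathsf S(X_j\odot X_j),\qquad X_{j+1}=X_0\oplus\mathsf T(U_j\otimes X_j).$$
Elements of $X_j$ are said to have *height* at most $j$. We have $f(X_j,X_j)\subset U_j$ and $g(U_j,X_j)\subset X_{j+1}$.

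By bilinearity and (c), the output of an $n$-step method is $\iota z_N+o(1)$ in probability. Here $z_N$ is a tight random element of a fixed finite dimensional space of finite elements of $X_n$. Consequently, if the method reaches $e_{th}$, some unit vector of $X_n$ has energy at most $e_{th}$.

## 4 Construction of zero energy configurations

We build solutions in $X$ from orthogonal increments indexed by $q\in[0,1]$. Each increment must be computed from earlier ones. This requires a slack $\sigma(q)$, whose cost we compute first.

### 4.1 The profiles

**Lemma 5.** *There is $\delta_0>0$ with the following property. Let $\sigma$ be Lipschitz, with $\sigma(1)=0$ and $\|\sigma'\|_\infty\le\delta_0$. Take a finite partition of $[0,1]$ of mesh $\delta\le\delta_0$. Then there are positive functions $\beta,c$, constant on its cells, such that $c\bar\beta=1$ and the following hold.*

(a) *On each cell, $\beta^2D_c$ has the same average as $1+\sigma'$ and oscillates by at most $C\delta$. In particular, $\int_q^1\beta^2D_c=1-q-\sigma(q)$ at partition points.*

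(b) *$|\beta-1/\lambda|+|c-c_*|\le C(\delta+\|\sigma'\|_\infty)$.*

(c) *$\int\beta\ge r_*-\frac12\sigma(0)-\frac12\int\lambda'\sigma-C(\delta^2+\int\sigma'^2)$.*

*Proof.* Let the cells be $(b_{i-1},b_i]$, with lengths $d_i$. Let $\varrho_i$ be the average of $1+\sigma'$ on cell $i$. We solve backwards for $R_i=\int_{b_i}^1\beta$ and for the values $v_i=v(b_i)$ of a function with $v'=\alpha qc^2$. At $q=1$ we start from $R=0$ and $v=v_{c_*}(1)$.

Given $(R_i,v_i)$, put $c_i=1/(b_i\beta_i+R_i)$ and choose $\beta_i$ to solve
$$\beta_i^2v_i+\frac\alpha2\,\frac{b_{i-1}(b_i+b_{i-1})\beta_i^2}{(b_i\beta_i+R_i)^2}=\varrho_i.\tag{10}$$
This says that $\beta^2(qv)'$ has average $\varrho_i$ on the cell. Then set
$$R_{i-1}=R_i+d_i\beta_i,\qquad v_{i-1}=v_i-\tfrac\alpha2c_i^2(b_i^2-b_{i-1}^2).$$

Let $\varepsilon_i=|v_i-v_{c_*}(b_i)|+|R_i-\int_{b_i}^11/\lambda|$. When $d_i=\varepsilon_i=0$ and $\varrho_i=1$, Lemma 1 shows that $\beta_i=1/\lambda(b_i)$ solves (10). The derivative of the left side of (10) in $\beta_i$ is at least $2\beta_iv_i$. While $\varepsilon_i$ is small, the implicit function theorem therefore gives a solution with
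$$|\beta_i-1/\lambda(b_i)|+|c_i-c_*(b_i)|\le C(\delta+|\varrho_i-1|+\varepsilon_i).$$
It follows that $\varepsilon_{i-1}\le\varepsilon_i+Cd_i(\delta+|\varrho_i-1|+\varepsilon_i)$. Grönwall's inequality gives $\varepsilon_i\le C(\delta+\int|\sigma'|)$. So for small $\delta_0$ the recursion continues down to $q=0$.

Now replace $(\beta,c,v)$ by $(t\beta,c/t,v/t^2)$, where $t^2=v(0)=1+O(\delta+\int|\sigma'|)$. This preserves all the equations and makes $v=v_c$. It proves (b). It also proves (a), since $D_c'=3\alpha qc^2$ inside each cell.

For (c), let $D_i$ be the average of $D_c$ on cell $i$, so that $\beta_i^2D_i=\varrho_i$. By (5), concavity of the square root and (6),
$$\int\beta=\sum_id_i\sqrt{\varrho_iD_i}-\alpha\int qc\ \ge\ r_*+\sum_id_i(\sqrt{\varrho_i}-1)\sqrt{D_i}.$$
On cell $i$ we have $\sqrt{D_i}=\lambda+O(\delta+|\varrho_i-1|+\int|\sigma'|)$. The last sum is therefore $\frac12\int\lambda\sigma'+O(\delta^2+\int\sigma'^2)$. Integration by parts gives (c). ∎

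### 4.2 The configuration

On the disjoint union $\Omega=[0,1)\sqcup[0,1)^3$ define
$$\mathcal K(q_1)=\beta(q_1),\qquad\mathcal K(q_1,q_2,q_3)=-\kappa\,c(q_1\vee q_2)\,\beta(q_1\vee q_2\vee q_3).$$
We call $\int_E\mathcal K^2$ the *mass* of a set $E\subset\Omega$. By the definition of $D_c$,
$$\text{the mass of }\{\max_iq_i\ge q\}\text{ is }\int_q^1\beta^2D_c.\tag{11}$$

Let $n:[0,1)\to\{0,1,\dots\}$ be nondecreasing. Put $\hat n(q_1)=n(q_1)+1$. On triples we use one of two rules:
$$\hat n=n(q_1)+n(q_2)+n(q_3)+2\quad\text{(degree)},\qquad\hat n=\max_in(q_i)+1\quad\text{(height)}.$$
The word *level* means degree or height, according to the rule. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 6.** *Let $\beta,c$ be positive and bounded, with $c\bar\beta=1$. Suppose that for every $j\ge0$ the mass of $\{\hat n>j\}$ is at most $|\{n>j\}|$. Then for every $r\in[0,\int\beta]$ there is a unit vector $x\in X$ with $f(x,x)=r\mathbf 1$. Its squared distance from the elements of level at most $j$ is at most $|\{n>j\}|$.*

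*Proof.* Multiply the first component of $\mathcal K$ by $\gamma=r/\int\beta$. This can only decrease masses. Let $1-t_j$ be the new mass of $\{\hat n>j\}$, and put $t_{-1}=0$. Then $t_j\uparrow1$ and $\{n\le j\}\subset[0,t_j]$.

We construct an isometry $I:L^2[0,1]\to X$ that sends $L^2[0,t_j]$ to elements of level at most $j$. Wherever $I$ is already defined, the map
$$\mathcal T(\phi,\psi)=\mathsf T\big(\mathbf 1\otimes I\phi+(\mathsf S\otimes1)I^{\otimes3}\psi\big)$$
is an isometry on pairs with $\psi$ symmetric in its first two arguments. Its range is orthogonal to $X_0$.

Choose $z_0\in X_0$ with $|z_0|^2=t_0$. For $j\ge1$, let $z_j$ be the image under $\mathcal T$ of the restriction of $\mathcal K$ to $\{\hat n=j\}$. This uses $I$ only on $L^2[0,t_{j-1}]$. The vector $z_j$ has level at most $j$ and squared norm $t_j-t_{j-1}$. It is orthogonal to $X_0$ and to the earlier $z_i$.

On $L^2[t_{j-1},t_j]$, let $I$ send the constant function $1$ to $z_j$. Let it send the functions of mean zero isometrically to an unused infinite dimensional subspace of $X_0$. This completes the induction.

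Put $x=I1=z_0+\mathcal T\mathcal K$. Then $|x-z_0-\dots-z_j|^2=1-t_j$, which gives the distance bound. Contracting $\mathsf T^*x$ with $x$ integrates $\mathcal K$ over its last argument. Since $c\bar\beta=1$, we get
$$(\mathsf T^*x)x=r\mathbf 1-\kappa\mathsf S(x\otimes x).$$
By (8), $f(x,x)=r\mathbf 1$. ∎

## 5 Results close to the algorithmic threshold

We write $\Delta=r_*-r=\sqrt\alpha(p_*-p_0)$. In this section $o(\cdot)$ refers to $\Delta\downarrow0$, after the limit $N\to\infty$.

### 5.1 The susceptibility

**Theorem 1.** *Fix $\alpha\in(0,1)$. Let $p_0\uparrow p_*$ with $0<e_{th}=o((p_*-p_0)^2)$. Then*
$$\sqrt{p_*-p_0}\,\log\chi_{\min}(p_0,e_{th})\longrightarrow B .$$

*Proof of the lower bound.* Take an algorithm of susceptibility $\chi$ that reaches $e_{th}$. Its energy is uniformly integrable, so $\limsup\mathbb Ee\le e_{th}$.

Put $k_{\max}=\lceil(\chi+1)/\Delta\rceil$ and $\rho=1-1/k_{\max}$. Consider the three quantities $e(x)$, $1-|x|^2$ and $|x(Z)-x(Z_\rho)|^2$. By Markov's inequality, we can fix $\omega$ for each $N$ so that their conditional means are at most four times their means. Proposition 3 then gives, for uniformly bounded $c$,
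$$r_*-\Psi\le\Delta+C\sqrt{e_{th}}=(1+o(1))\Delta.\tag{12}$$
Moreover $\mathbb E(1-\rho^{K-1})\le4\chi/k_{\max}$, so $\mathbb P(K>k_{\max})\le7\Delta$.

**Step 1: turning sums into maxima.** Let $Q(s)=\mathbb E\exp(-sK)$, and let $\zeta$ be a standard exponential variable. Denote by $\langle\cdot\rangle_k$ and $\mathrm{Var}_k$ the mean and variance with respect to $q=Q(\zeta/k)$. The mean of an increasing function of $q$ increases with $k$.

For independent copies, the variables $q_i=Q(\zeta_i/K_i)$ are independent and uniform on $[0,1]$. A minimum of independent exponential variables is exponential, with the sum of the rates. So, given the $K_i$, the variable $q_1\vee q_2$ has law $\langle\cdot\rangle_{K_1+K_2}$. The same holds for three variables.

For positive $\phi$, and an independent copy $\tilde q$ of $q$, put
$$V_k(\phi)=\langle\phi\rangle_k-\frac1{\langle1/\phi\rangle_k}=\min_a\Big\langle\frac{(\phi-a)^2}\phi\Big\rangle_k=\frac1{2\langle1/\phi\rangle_k}\Big\langle\frac{(\phi(q)-\phi(\tilde q))^2}{\phi(q)\phi(\tilde q)}\Big\rangle_k.\tag{13}$$

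**Step 2: the degrees are spread out.** Choose $\Lambda(k)=\langle\lambda\rangle_k$ and $c(k)=\langle c_*\rangle_k$. Convexity of $c^2/\Lambda$ and Lemma 1 give
$$\mathbb E\frac{c(K_1+K_2)^2}{\Lambda(K_1+K_2+K_3)}\le\mathbb E\frac{c_*(q_1\vee q_2)^2}{\lambda(q_1\vee q_2\vee q_3)}=\mathbb E\,c_*(q_1\vee q_2)=2\int qc_*.$$
Using $\int\lambda-\alpha\int qc_*=r_*=\int1/\lambda$, we obtain
$$r_*-\Psi\ge\tfrac12\mathbb EV_K(1/\lambda)\ge0.\tag{14}$$

Let $\eta$ be the largest probability that $\log K$ lies in a closed interval of length one. Let $[\log k_0,\log k_0+1]$ be such an interval. If $s\le1/(10k_0)$ and $\tilde s\ge1/k_0$, then $Q(s)-Q(\tilde s)\ge\eta/3$. For $\log k$ in this interval, $\zeta/k$ falls in each of these two ranges with probability at least $1/20$.

By (2), $|\lambda(q)-\lambda(\tilde q)|\ge(q-\tilde q)^2/C$. Hence (12)–(14) give
$$\eta^5\le C\Delta.\tag{15}$$

**Step 3: the loss is a variance.** Now choose the harmonic means $\Lambda(k)=1/\langle1/\lambda\rangle_k$ and $c(k)=1/\langle1/c_*\rangle_k$. Lemma 1 gives $\mathbb E[1/\Lambda(k+K_3)]=1/c(k)$. Therefore
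$$r_*-\Psi=\tfrac12\mathbb EV_K(\lambda)-\tfrac\alpha4\mathbb EV_{K_1+K_2}(c_*).\tag{16}$$

The exponential density of rate $k+k'$ is at most $1+k'/k$ times that of rate $k$. By the second expression in (13), $V_{k+k'}\le(1+k'/k)V_k$. Let $F(k)=\mathbb P(K\le k)$. Since $\mathbb E[K/k;\,K\le k]\le C\eta$, symmetry between $K_1$ and $K_2$ gives
$$\mathbb EV_{K_1+K_2}(c_*)\le2\,\mathbb E\big[(F(K)+C\eta)V_K(c_*)\big].\tag{17}$$

Summing over unit intervals of $\log K$ also gives
$$|Q(\zeta/k)-F(k)|\le C\eta(1+|\log\zeta|).$$
Let $\hat q$ be obtained from $q$ by clipping $\log\zeta$ to $[-\eta^{-1/2},\eta^{-1/2}]$. Then $|\hat q-F(k)|\le C\sqrt\eta$. The probability that $\hat q\ne q$ is at most $2\exp(-\eta^{-1/2})$, which is $o(\Delta)$ by (15). The last expression in (13) thus gives, uniformly in $k$,
$$V_k(\phi)=(1+o(1))\frac{\mathrm{Var}_k\,\phi(\hat q)}{\phi(F(k))}+o(\Delta),\qquad\phi\in\{\lambda,c_*\}.\tag{18}$$

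By the second identity in (2), it follows that
$$V_k(c_*)\le\big(y^2c_*/\lambda+o(1)\big)V_k(\lambda)+o(\Delta),$$
with the functions evaluated at $F(k)$. Insert this in (16) and (17), and use $qc_*/\lambda=y$. With (12), this yields
$$(1+o(1))\Delta\ge\tfrac12\mathbb E\big[(1-\alpha y(F(K))^3-o(1))V_K(\lambda)\big].$$
The integrand is nonnegative because $\alpha<1$.

Fix $0<b_0<\dots<b_m<1$. Define the blocks $E_i=\{k:b_{i-1}<F(k)\le b_i\}$, and let $W_i=\min_{[b_{i-1},b_i]}W$. Keep only these blocks, apply (18), and remove the clipping at a cost $o(\Delta)$. We obtain
$$(1+o(1))\Delta\ge\frac12\sum_iW_i\,\mathbb E[\mathrm{Var}_K\,q;\ K\in E_i].\tag{19}$$

**Step 4: the variance on one block.** Let $P_i$ be the law of $\log K$ restricted to $K\in E_i$. Its total weight is $w_i=b_i-b_{i-1}+o(1)$. Let $\ell_i$ be the length of the smallest interval containing its support. Then $\ell_i\to\infty$ because $\eta\to0$. Also $\sum_i\ell_i\le\log k_{\max}$, because $F(k_{\max})\to1$.

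We have $\mathrm{Var}\log\zeta=\pi^2/6$ and, for $a>0$,
$$-\mathrm{Cov}\big(\exp(-a\zeta),\log\zeta\big)=\frac{\log(1+a)}{1+a}.$$
By Cauchy–Schwarz,
$$\Big(\frac{\pi^2}6\mathrm{Var}_k\,q\Big)^{1/2}\ge\mathbb E\frac{\log(1+K/k)}{1+K/k}.$$
Restrict $K$ to $E_i$, integrate over $k\in E_i$ with the same law, and symmetrize. A second use of Cauchy–Schwarz gives
$$\mathbb E[\mathrm{Var}_K\,q;\ K\in E_i]\ge\frac6{\pi^2w_i}\Big(\frac12\iint H(t-t')P_i(dt)P_i(dt')\Big)^2,\tag{20}$$
where $H(t)$ is the entropy of a Bernoulli variable of parameter $1/(1+\exp t)$.

The kernel $H$ is positive definite. Indeed, $H'(t)$ is $-t$ times the logistic density, whose Fourier transform is $\pi s/\sinh\pi s$. Hence
$$\hat H(s)=-\frac1s\frac d{ds}\frac{\pi s}{\sinh\pi s}>0,\qquad\int_{\mathbb R}H=\frac{\pi^2}3 .$$
Enlarge the interval supporting $P_i$ by $\sqrt{\ell_i}$ on each side. Apply the Cauchy–Schwarz inequality for the kernel $H$ to $P_i$ and to Lebesgue measure on the enlarged interval. This gives
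$$\iint H(t-t')P_i(dt)P_i(dt')\ge(1-o(1))\frac{\pi^2}3\frac{w_i^2}{\ell_i}.$$

Combining this with (19), (20) and Hölder's inequality,
$$(1+o(1))\Delta\ge\frac{\pi^2}{12}\sum_i\frac{W_iw_i^3}{\ell_i^2}\ge\frac{\pi^2}{12}\,\frac{\big(\sum_iW_i^{1/3}w_i\big)^3}{\log^2k_{\max}}.$$
This last optimization is familiar from scalar quantization [14]. Finally, $\log k_{\max}=\log(\chi+1)+O(\log(1/\Delta))$. Let $\Delta\to0$, and then refine the partition with $b_0\to0$ and $b_m\to1$. This proves the lower bound. ∎

*Proof of the upper bound.* Fix $\theta>0$ and a smooth positive function $\phi$ on $[0,1]$ with $\int1/\phi=1$. For small $\epsilon$ we use the degree rule, with
$$n=\lfloor Y\rfloor-1,\qquad Y(q)=\epsilon^{-2}(1-q)^{-1/2}\exp\Big(\frac1\epsilon\int_0^q\frac1\phi\Big).$$
Take $\beta,c$ from Lemma 5, with mesh $\delta\le\epsilon^2$ and slack
$$\sigma=\min\{\epsilon^2(\sigma_0+\theta),\ \sqrt\epsilon\,(1-q)\},\qquad\sigma_0=\frac{\pi^2\alpha}4\frac{qc_*^2\phi^2}{\lambda^2}.$$
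By (2), $\lambda'\sigma_0=\frac{\pi^2}6W\phi^2$. Also $\|\sigma'\|_\infty\le\sqrt\epsilon$ and $\int\sigma'^2=O(\epsilon^{5/2})$. For small $\epsilon$, Lemma 5(c) therefore gives
$$\int\beta\ge r_*-\epsilon^2\Big(\frac{\pi^2}{12}\int W\phi^2+\lambda(1)\theta\Big).\tag{21}$$

We now check the hypothesis of Lemma 6. If $j+2\le Y(0)$, it holds because the total mass is $1-\sigma(0)$. Otherwise define $q$ by $Y(q)=j+2$, so that $|\{n>j\}|=1-q$. Outside $\{\max_iq_i\ge q\}$, the set $\{\hat n>j\}$ is contained in the union of
$$\Omega_1=\{q_1<q:Y(q_1)\ge Y(q)-1\},\qquad\Omega_3=\Big\{q_1,q_2,q_3<q:\sum_iY(q_i)\ge Y(q)\Big\}.$$

Put $s_i=Y(q_i)/Y(q)$. Then
$$dq_i\le\min\{\epsilon\phi(q_i),\,2(1-q_i)\}\,\frac{ds_i}{s_i},$$
and $s_i\ge1/3$ implies $1-q_i\le9(1-q)$. It follows that $|\Omega_1|\le C\epsilon^2\min\{\epsilon,1-q\}$.

On $\Omega_3$, relabel the variables so that $s_1\ge s_2\ge s_3$. There are six orderings. We have $s_1\ge1/3$ and $s_2\ge(1-s_1)/2$, and the measure $ds_1ds_2/(s_1s_2)$ is finite on this region. Thus $|\Omega_3|\le C\epsilon\min\{\epsilon,1-q\}$.

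For the leading constant, we discard two parts of measure $o(\epsilon^2)$. One is the part with $s_2<\sqrt\epsilon$. The other is the part with $s_3>\epsilon$, where $q_3$ is confined to an interval of length $C\epsilon\log(1/\epsilon)$.

On the remainder, the two largest coordinates are $q+o(1)$ and $s_1+s_2\ge1-\epsilon$. By Lemma 5(b), for all six orderings $\mathcal K^2=\frac\alpha2c_*(q)^2/\lambda(q)^2+o(1)$ there. Moreover,
$$\iint_{s_2\le s_1\le1\le s_1+s_2}\frac{ds_1ds_2}{s_1s_2}=\frac12\int_0^1\frac{-\log(1-s)}s\,ds=\frac{\pi^2}{12}.$$
So, uniformly in $q$, the mass of $\Omega_1\cup\Omega_3$ is at most
$$6\cdot\frac{\alpha c_*^2}{2\lambda^2}\cdot q\cdot\frac{\pi^2}{12}\epsilon^2\phi^2+o(\epsilon^2)=\epsilon^2(\sigma_0+o(1)).$$
It is also at most $C\epsilon(1-q)$. For small $\epsilon$ it is therefore at most $(1-\theta')\sigma(q)$, for some $\theta'>0$.

Keep $\epsilon$ fixed and let $\delta\to0$. The function $\sigma$ is positive on $[0,1)$ and linear near $1$. By Lemma 5(a), the ratio of $1-q-\int_q^1\beta^2D_c$ to $\sigma(q)$ therefore tends to $1$ uniformly on $[0,1)$. By (11), the hypothesis of Lemma 6 holds for small $\delta$.

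Choose $\epsilon$ so that the right side of (21) equals $r$. Lemma 6 gives a unit vector $x$ with $e(x)=0$ and
$$\sum_kk|x^{(k)}|^2\le\int n\le2\epsilon^{-2}\exp(1/\epsilon).$$
Truncate $x$ to a finite element and normalize it. For any $e_{th}>0$, this can be done with energy below $e_{th}$ and with mean degree at most doubled. Its realization in Sec. 3.3 shows that
$$\log\chi_{\min}\le1/\epsilon+O(\log(1/\epsilon)).$$
Finally take $\phi\propto(W+\theta)^{-1/3}$, and let $\theta\to0$ after $\Delta\to0$. Then $\int W\phi^2\to(\int W^{1/3})^3$, which gives the constant $B$. ∎

### 5.2 The relaxation time

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $p_0\uparrow p_*$ with $0<e_{th}=o((p_*-p_0)^2)$. Then*
$$\liminf\,(p_*-p_0)\,\tau_{\min}(p_0,e_{th})\ge A.$$
*If also $\log(1/e_{th})=o(1/(p_*-p_0))$, then $(p_*-p_0)\,\tau_{\min}(p_0,e_{th})\to A$.*

*Proof of the lower bound.* By Sec. 3.3, it suffices to consider a unit vector $x\in X_n$ with $e(x)\le e_{th}$. Let $m_j$ be its projection on $X_j$, with $m_{-1}=0$. Put $q_j=|m_j|^2$ and $\lambda_j=\lambda(q_j)$.

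Let $c_j$ be the average of $c_*$ on $[q_{j-1},q_j]$ with respect to $d(q^2)$, with $c_j=c_*(q_j)$ if the interval is a point. Define
$$u_j=\mathbf 1-\kappa\sum_{i\le j}c_i\,\mathsf S(m_i\otimes m_i-m_{i-1}\otimes m_{i-1}),\qquad u=u_n.$$
The tensors in this sum are orthogonal, with squared norms $q_i^2-q_{i-1}^2$. Jensen's inequality gives $|u_j|^2\le v_{c_*}(q_j)$. By (8),
$$r-C\sqrt{e_{th}}\le u\cdot f(x,x)=x\cdot\mathsf T(u\otimes x)-\alpha\int qc_*.\tag{22}$$

The vector $\mathsf T(u\otimes x)$ is orthogonal to $X_0$. Its projection on $X_{j+1}$ is $\mathsf T(u_j\otimes m_j)$, whose squared norm is at most $q_jv_{c_*}(q_j)=\int_0^{q_j}\lambda^2$.

On the orthogonal complement of $X_j$ in $X_{j+1}$, use $2a\cdot b\le\lambda_j|a|^2+|b|^2/\lambda_j$. Since $1/\lambda_j$ is nonincreasing, summation by parts gives
$$2x\cdot\mathsf T(u\otimes x)\le\sum_{j=0}^n\int_{q_{j-1}}^{q_j}\Big(\lambda_{j-1}+\frac{\lambda^2}{\lambda_j}\Big)dq.$$
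On the $j$-th interval,
$$2\lambda-\lambda_{j-1}-\frac{\lambda^2}{\lambda_j}=(\lambda-\lambda_{j-1})+\frac\lambda{\lambda_j}(\lambda_j-\lambda)\ge\frac{\lambda_{j-1}}{\lambda_j}(\lambda_j-\lambda_{j-1}).$$
With (22) and Lemma 1, we obtain
$$(1+o(1))\Delta\ge\frac12\sum_{j=0}^n\frac{\lambda_{j-1}}{\lambda_j}(\lambda_j-\lambda_{j-1})(q_j-q_{j-1}).$$

Since $\lambda$ is strictly increasing, this forces $\max_j(q_j-q_{j-1})\to0$. So the ratios $\lambda_{j-1}/\lambda_j$ tend to $1$ uniformly. Two applications of Cauchy–Schwarz then give
$$(1+o(1))\Delta\ge\frac12\sum_j\Big(\int_{q_{j-1}}^{q_j}\sqrt{\lambda'}\Big)^2\ge\frac{\big(\int\sqrt{\lambda'}\big)^2}{2(n+1)}.$$
This is the lower bound. ∎

*Proof of the upper bound.* Fix a smooth positive function $\phi$ and a small $\theta>0$. Put
$$\sigma=\min\{\epsilon\phi,\ \theta(1-q)\},\qquad q_{-1}=0,\qquad q_j=q_{j-1}+\sigma(q_{j-1}).$$
Let $\tau$ be the first index with $1-q_\tau\le e_{th}^2$. Once the second term of the minimum is active, $1-q_j$ decreases geometrically. Hence
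$$\tau\le\frac{1+o(1)}\epsilon\int\frac1\phi+\frac C\theta\log\frac1{e_{th}}.$$

Apply Lemma 5 to the partition $0,q_0,\dots,q_\tau,1$, whose mesh is $O(\epsilon)$. It gives
$$\int\beta\ge r_*-\frac\epsilon2\Big(\phi(0)+\int\lambda'\phi+C\theta\Big)$$
for small $\epsilon$, with $C$ independent of $\theta$. We choose $\epsilon$ so that the right side equals $r$.

By Lemma 5(a), $1-q_j=\int_{q_{j-1}}^1\beta^2D_c$ for $j\le\tau$. Use this equation to define $q_j$ for $j>\tau$. On the last cell $\beta^2D_c\le1-\theta/2$, so $q_j\uparrow1$.

Set $n=j$ on $[q_{j-1},q_j)$. By (11), the hypothesis of Lemma 6 holds for the height rule. In the notation of its proof, $z_0+\dots+z_\tau$ is within distance $e_{th}$ of a zero energy configuration. After normalization its energy is at most $Ce_{th}^2<e_{th}$.

It remains to compute this vector in $\tau$ steps. Let $m_j$ be the image under $I$ of the indicator of $[0,q_j]$. It is a linear combination of $z_0,\dots,z_j$ and one vector of $X_0$. Define $u_j$ as in the lower bound, using the present values $c_j$ and with $\gamma\mathbf 1$ in place of $\mathbf 1$. Since $\beta$ and $c$ are constant on $[q_{j-1},q_j)$,
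$$z_{j+1}=\beta_j\,\mathsf T(u_j\otimes m_j-u_{j-1}\otimes m_{j-1}).$$

Suppose that $\mathsf S(m_i\otimes m_i)$ and $\mathsf T(u_i\otimes m_i)$ are available for all $i<j$. Then $m_j$ is available, and $\mathsf T^*m_j$ is a combination of the tensors $u_i\otimes m_i$ with $i<j$. By (8), evaluating $f(m_j,m_j)$ provides $\mathsf S(m_j\otimes m_j)$, and hence $u_j$. Evaluating $g(u_j,m_j)$ then provides $\mathsf T(u_j\otimes m_j)$, because its memory terms lie in the span of $m_0,\dots,m_j$.

Each new increment thus costs one step. Only finitely many directions of $X_0$ occur, and we may take them to be basis seeds. By Proposition 4, the same coefficients define a first order method at finite $N$ that reaches $e_{th}$.

Letting $\Delta\to0$ and then $\theta\to0$, we obtain
$$\limsup\Delta\,\tau_{\min}\le\frac12\Big(\phi(0)+\int\lambda'\phi\Big)\int\frac1\phi.$$
The value $\phi(0)$ can be made arbitrarily small with an arbitrarily small change of both integrals. Taking $\phi=(\lambda'+a)^{-1/2}$ away from $0$, and then $a\downarrow0$, gives $\frac12(\int\sqrt{\lambda'})^2$. ∎

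### 5.3 Consequences for gradient descent

Let $p_J$ be the supremum of the $p_0$ for which the minimal energy tends to zero in probability. Fix a small time step. Let $p_J^{GD}$ be the supremum of the $p_0$ for which projected gradient descent reaches every $e_{th}>0$ in an $N$-independent number of steps.

**Corollary.** *For $\alpha\in(0,1)$ we have $p_J^{GD}\le p_*\le p_J$. Suppose that $p_J^{GD}=p_J$, and let $p_0\uparrow p_J$. Whenever gradient descent reaches an energy $e_{th}=o((p_J-p_0)^2)$, its number of steps $\tau$ and its susceptibility $\chi$ satisfy*
$$\tau\ge\frac{A-o(1)}{p_J-p_0},\qquad\chi\ge\exp\frac{B-o(1)}{\sqrt{p_J-p_0}}.$$

*Proof.* Proposition 3 and (14) show that a Lipschitz algorithm reaching $e_{th}$ requires $r\le r_*+C\sqrt{e_{th}}$. This recovers, for the present model, the bound on the threshold proved in [6], and it gives $p_J^{GD}\le p_*$. The construction in Theorem 1 gives $p_*\le p_J$. If the outer thresholds agree, both equal $p_*$, and the two lower bounds apply. ∎

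The fitted value $\nu=1.8$ of [1] was measured at the fixed energy $e_{th}=10^{-6}$. It is compatible with the first bound, and a suitable first order method has exponent one. The second bound shows that, if the two transitions coincide, power laws cannot describe the whole critical behavior of gradient descent.

## 6 Perspectives

We have determined, with their constants, the least susceptibility and the least number of steps needed near the algorithmic threshold of the quadratic model. Several questions remain open.

- We have not decided whether $p_J^{GD}=p_*$ or whether $p_*=p_J$, and we have not computed the exponent of gradient descent itself. For mixed spherical spin glasses, a recent DMFT analysis [15] predicts that gradient flow attains the algorithmic threshold in the full replica symmetry breaking phase. Extending the equations of [1] to two correlated samples would give numerical access to $\chi$.
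- The two optimal algorithms are different. We do not know the best susceptibility attainable with the optimal number of steps.
- Since $\chi\le L^2$, Theorem 1 implies $\log L\ge(B/2-o(1))/\sqrt{p_*-p_0}$ for the worst case Lipschitz constant. Our construction controls $\chi$ and not $L$, so this bound may not be sharp.
- We treated only $G(z)=z^2/2$. It would be interesting to know for which covariances the essential singularity persists.
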